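\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title[Uniform Stability of Kantorovich Potentials]{Uniform Stability of Kantorovich Potentials on the Torus: Optimal Exponents for Densities Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the quadratic Kantorovich potential on $\T^d$ can move, in the uniform norm, when both marginals move in the distance $W_2$ among densities with values in $[\lambda,\Lambda]$, $0<\lambda<1<\Lambda$. For $d\ge3$ and $0<\beta<1$ we prove that stability is equivalent to regularity: the potentials are stable with H\"older exponent $\big(\frac d4+\frac1{1+\beta}\big)^{-1}$ if and only if the transport maps are uniformly $\beta$-H\"older. For every $d\ge2$, the largest exponent valid for all $\lambda,\Lambda$ is $4/(d+4)$. If the densities are also bounded in $C^\gamma$, $0<\gamma<1$, and $d\ge3$, the optimal exponent is $(4+2\gamma)/(d+2+2\gamma)$. These values replace the exponent $1/(d+2)$ used by Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan for an attrition mean-field game. We show that half of each value is the optimal H\"older exponent in time of the coupling in that game, for the corresponding class of populations.
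\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and Organization of the Paper}

Kantorovich potentials enter mean-field games (MFGs) as first variations of Wasserstein costs. In the attrition model of Arakelyan, Alaverdyan, Hovakimyan, Kaminer and Bakaryan \cite{AAHKB}, the coupling $F$ is a time-dependent multiple of the potential from the defenders to the attackers. To apply Schauder theory, they need $F$ to be H\"older continuous in time, uniformly in space, whereas the motion of the populations is controlled in $W_2$. Their existence theorem therefore rests on an inequality of the form
\begin{equation}\label{eq:stab}
\|\varphi_{\rho_1\to\sigma_1}-\varphi_{\rho_0\to\sigma_0}\|_{L^\infty(\T^d)}
\le C\big(W_2(\rho_0,\rho_1)+W_2(\sigma_0,\sigma_1)\big)^{\theta}.
\end{equation}
They obtain $\theta=1/(d+2)$ for densities that are bounded above and below and bounded in $C^\gamma$ \cite[Proposition 5.6]{AAHKB}.

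In this paper, we determine how far this exponent can be raised. Let $\D$ be the class of probability densities on $\T^d$ with values in $[\lambda,\Lambda]$, where $0<\lambda<1<\Lambda$, and put
\begin{equation}\label{eq:Theta}
\Theta(\beta)=\Big(\frac d4+\frac1{1+\beta}\Big)^{-1}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that for $d\ge3$ and $0<\beta<1$ the inequality \eqref{eq:stab} holds on $\D$ with $\theta=\Theta(\beta)$ \emph{if and only if} the optimal maps between elements of $\D$ are uniformly $\beta$-H\"older. The best stability exponent is thus an explicit function of the best exponent in Caffarelli's $C^{1,\beta}$ theorem. There is also a version for a single pair of densities, provided the perturbed one stays strictly inside the bounds.

For every $d\ge2$ we find that $4/(d+4)$ is the largest exponent valid for all $\lambda$ and $\Lambda$. We also treat the class used in \cite{AAHKB}, where the argument is a routine interpolation, and we show that the obstructions occur along solutions of the game. The exponents are as follows; those in the last two rows are optimal.
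\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $\theta$ in \eqref{eq:stab} & time exponent of $F$\\ \hline
\cite{AAHKB}: $\D$ with a $C^\gamma$ bound & $\frac1{d+2}$ & $\frac1{2d+4}$\\
$\D$, for all $\lambda,\Lambda$ ($d\ge2$) & $\frac4{d+4}$ & $\frac2{d+4}$\\
$\D$ with a $C^\gamma$ bound ($d\ge3$) & $\frac{4+2\gamma}{d+2+2\gamma}$ & $\frac{2+\gamma}{d+2+2\gamma}$
\end{tabular}
\end{center}
The last row does not tend to the middle one as $\gamma\to0$. The jump is caused by the eccentric sections of Monge--Amp\`ere solutions with merely bounded data. We do not compute Caffarelli's exponent itself, and we do not prove the equivalence for $d=2$.

Most stability estimates in optimal transport use $L^2$ norms. For a fixed source, bounds of order $W_1^{1/2}$ on the potentials are proved in \cite{DM,KLM}. Lipschitz bounds in $W_2$ hold for suitable log-concave sources \cite{OpenAI,LM}, and they hold for the maps under regularity assumptions \cite{MBNW,CDK}. The principle that regularity of one map yields stability goes back to Ambrosio and Gigli \cite{Gigli}. Uniform estimates for H\"older densities, in terms of $L^p$ distances, appear in \cite{CDK}.

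The work closest to our upper bound is that of Cui, Gu, Le, Wang and Zhou \cite{CGLWZ}. For the Dirichlet problem with two-sided density bounds, they prove Lipschitz stability in a H\"older norm when the change of density is the divergence of a small bounded field. Their linear estimates allow fields in $L^q$ for large $q>d$. The distance $W_2$ corresponds to $q=2$, where Lipschitz stability in the uniform norm is false. We know of no earlier sharp exponent in this regime, nor of an earlier result deducing regularity of the map from \eqref{eq:stab}.

For the upper bound we linearize along a segment of densities, following Loeper \cite{Loeper05} and \cite{CDK,CGLWZ}, and cut the Green's function into level bands. The gradient bound \eqref{eq:band} on a band is modeled on \cite[Proposition 1.2]{CGLWZ}. We give a different proof, which needs regularity only above a given scale. Each band is then tested against the optimal displacement, with short and long displacements treated separately. For the lower bound we move mass across the thinnest direction of a section. The potentials with thin sections that we use are a periodic variant of Wang's counterexamples \cite{Wang}.

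Subsection~\ref{sec:OT} collects the known facts that we need. Section~\ref{sec:mot} recalls the game and explains the form of \eqref{eq:Theta}. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} contains the lower bounds and the main theorem. Section~\ref{sec:MFG} returns to the attrition model.

\subsection{Optimal Transport on the Torus}\label{sec:OT}

Throughout, $d\ge2$ and $\D=\D(\lambda,\Lambda)$. We call $\rho\in\D$ \emph{interior} if $\lambda+\eta\le\rho\le\Lambda-\eta$ for some $\eta>0$. For $\gamma\in(0,1)$ and $K>1$, let
\[
\D_\gamma=\{\rho\in\D:\ \|\rho\|_{L^\infty}+[\rho]_{C^\gamma}\le K\}.
\]
Curves in $\D_\gamma$ are called Caffarelli measures in \cite{AAHKB}. The positive constants $c,C$ depend on $d,\lambda,\Lambda$ and on the fixed parameters of the statement being proved.

For $\rho,\sigma\in\D$, let $\varphi=\varphi_{\rho\to\sigma}$ be the Kantorovich potential with zero Lebesgue mean for the cost $\frac12d_{\T^d}^2$. Functions on $\T^d$ are identified with periodic functions on $\R^d$, and we write $u=u_{\rho\to\sigma}=\frac12|x|^2-\varphi$. We use the following classical results.

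\begin{itemize}
\item[(F1)] \cite{Cordero,Caf92} The function $u$ is strictly convex and $C^1$, and $|\nabla\varphi|\le\sqrt d/2$. The map $\nabla u$ is a homeomorphism of $\R^d$ sending $\rho\,dx$ to $\sigma\,dy$. This property determines $u$, up to a constant, among convex functions with $u-\frac12|x|^2$ periodic. The Legendre transform $u^*$ equals $u_{\sigma\to\rho}$ up to a constant, and $\lambda/\Lambda\le\det D^2u\le\Lambda/\lambda$ in the sense of Alexandrov. The potentials converge uniformly when the densities converge weakly in $\D$.

\item[(F2)] \cite{Caf90,Caf92,Cordero} There is $\beta_0=\beta_0(d,\lambda,\Lambda)\in(0,1)$ such that $\|\varphi\|_{C^{1,\beta_0}}\le C$. Any given $\beta_0<1$ is allowed if $\Lambda/\lambda$ is close enough to $1$. If $\rho,\sigma\in\D_\gamma$, then $\|\varphi\|_{C^{2,\gamma}}\le C$. If $\rho,\sigma$ are smooth, so is $\varphi$.

\item[(F3)] \cite[Chapter 5]{Le} For $x\in\R^d$ and $h>0$, the section
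\[
S_h(x)=\{x':\ u(x')<u(x)+\nabla u(x)\cdot(x'-x)+h\}
\]
satisfies $ch^{d/2}\le|S_h(x)|\le Ch^{d/2}$. By John's lemma and the Alexandrov maximum principle, it contains an ellipsoid centered at $x$ of volume at least $ch^{d/2}$.
\end{itemize}

By (F1), $\osc\varphi\le d/4$, and $S_h(x)\subset B_C(x)$ for $h\le1$. For functions of zero mean, the oscillation and the uniform norm agree up to a factor $2$. The Legendre transform reverses order and turns $u+k$ into $u^*-k$, so
\begin{equation}\label{eq:sym}
\osc(\varphi_{\rho_1\to\sigma_1}-\varphi_{\rho_0\to\sigma_0})=\osc(\varphi_{\sigma_1\to\rho_1}-\varphi_{\sigma_0\to\rho_0}).
\end{equation}
By the triangle inequality, it therefore suffices to prove \eqref{eq:stab}, on $\D$ or on $\D_\gamma$, when $\sigma_0=\sigma_1$.

\section{Motivation}\label{sec:mot}

Given an attacker density $\mu(t)$ and a distribution $\nu(t)$ of protected units, the model of \cite{AAHKB} asks for a value function $w$ and a defender density $m$ such that
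\begin{equation}\label{eq:MFG}
\begin{cases}
-w_t-\varepsilon\Delta w+\frac{|Dw|^2}{4\alpha}=F(t,x):=g(t)\,\varphi_{m(t)\to\mu(t)}(x),\\
m_t-\varepsilon\Delta m-\frac1{2\alpha}\dv(mDw)=0,\\
m(0)=m_0,\quad w(T)=G(\cdot,m(T)).
\end{cases}
\end{equation}
Here $\varepsilon>0$, $0<\alpha<1$, and $g(t)$ is a fixed nonzero multiple of
\begin{equation}\label{eq:g}
d^{HVU}\big(W_2(\nu(t),\mu(t))\big)\,(d^{att})'\big(W_2(\mu(t),m(t))\big)\,
e^{-\int_0^td^{att}(W_2(\mu(\tau),m(\tau)))\,d\tau},
\end{equation}
where $d^{HVU}$ and $d^{att}$ are given attrition rates. The populations are $\frac12$-H\"older curves in $W_2$. Hence \eqref{eq:stab} with $\theta\le1$ gives $F$ the time exponent $\theta/2$, and this exponent fixes the Schauder class of $w$.

The following heuristic predicts \eqref{eq:Theta}. A section of height $h$ carries mass of order $h^{d/2}$, and rearranging a fixed fraction of this mass should change the potential by about $h$. If the section has width $a$ in some direction, the rearrangement can be made in that direction, at a $W_2$ cost of $ah^{d/4}$. For a $C^{1,\beta}$ potential the smallest possible width is of order $h^{1/(1+\beta)}$, and the cost is then $h^{1/\Theta(\beta)}$. We will show that this perturbation does have the predicted effect and that, for $d\ge3$, no other perturbation does better.

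\section{Stability of the Kantorovich Potential}\label{sec:upper}

This section derives stability from regularity. We first prove three inequalities for the energy of the linearized Monge--Amp\`ere operator. We then estimate the linearized equation and integrate along a segment of densities.

\subsection{Assumptions and Energy Inequalities}

Fix smooth $\rho,\sigma\in\D$ and let $u=u_{\rho\to\sigma}$. For Lipschitz functions on $\T^d$, define
\[
\En(\xi,\zeta)=\int_{\T^d}(D^2u)^{-1}\nabla\xi\cdot\nabla\zeta\;\rho\,dx,\qquad \En(\xi)=\En(\xi,\xi).
\]
Since $D^2u\le(\Delta u)I$, we have
\begin{equation}\label{eq:grad}
|\nabla\xi|^2\le\Delta u\;(D^2u)^{-1}\nabla\xi\cdot\nabla\xi .
\end{equation}
For $\beta\in(0,1)$ we write $b=\beta/(1+\beta)\in(0,\frac12)$. Some of the estimates use H\"older continuity of $\nabla u$ above a scale $r$.

\begin{hyp}\label{ass:scale}
There are $\beta\in(0,1)$, $L>0$ and $H\in(0,1]$ such that, with $r=H^{1-b}$,
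\[
|\nabla u(x)-\nabla u(y)|\le L\max\{|x-y|,r\}^\beta\qquad\text{for }|x-y|\le\sqrt d .
\]
\end{hyp}

Note that $r^\beta=H^b=H/r$. Constants may depend on $\beta$ and $L$, but never on $H$ or on derivatives of the densities.

The first lemma is a periodic Faber--Krahn form of the Sobolev inequality of Tian and Wang \cite{TW}. We derive it from the Brascamp--Lieb inequality, which is also the main tool in \cite{DM}.

\begin{lemma}\label{lem:FK}
There is $C_0=C_0(d,\lambda,\Lambda)$ such that, if $|\{\xi\ne0\}|\le a\le\frac12$, then $\int_{\T^d}\xi^2\le C_0a^{2/d}\En(\xi)$.
\end{lemma}

\begin{proof}
Let $J(x,y)=u(x)+u^*(y)-x\cdot y\ge0$. It is invariant under $(x,y)\mapsto(x+k,y+k)$ for $k\in\Z^d$, and $|J-\frac12|x-y|^2|\le C$. For $0<h\le1$, put
\[
Z(y)=\int_{\R^d}e^{-J(x,y)/h}dx,\qquad \widetilde Z(x)=\int_{\R^d}e^{-J(x,y)/h}dy .
\]
We have $Z(y)=\int_0^\infty e^{-t}|S_{th}(\nabla u^*(y))|\,dt$. By (F3) for $u$ and for $u^*$, both $Z$ and $\widetilde Z$ lie between $ch^{d/2}$ and $Ch^{d/2}$.

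Let $P_y$ be the probability measure $Z(y)^{-1}e^{-J(x,y)/h}dx$. Since $e^{-J/h}\le e^{-J}\le Ce^{-|x-y|^2/2}$, its projection to $\T^d$ has density at most $C_1h^{-d/2}$. When $h=1$, this density is also at least $c$. Take $h=\min\{1,(2C_1a)^{2/d}\}$. If $h<1$, the upper bound gives $P_y(\xi=0)\ge\frac12$. If $h=1$, the lower bound gives $P_y(\xi=0)\ge c/2$.

The Brascamp--Lieb inequality \cite{BL} states that a probability measure $P=e^{-V}dx$ with $D^2V>0$ satisfies $\operatorname{Var}_P\xi\le\int(D^2V)^{-1}\nabla\xi\cdot\nabla\xi\,dP$. Together with the Cauchy--Schwarz inequality, it gives
\[
P_y(\xi=0)\int\xi^2dP_y\le\operatorname{Var}_{P_y}\xi\le h\int(D^2u)^{-1}\nabla\xi\cdot\nabla\xi\,dP_y .
\]
Multiply by $Z(y)$ and integrate over $y\in[0,1]^d$. By periodicity,
\[
c\int_{\T^d}\xi^2\widetilde Z\,dx\le h\int_{\T^d}(D^2u)^{-1}\nabla\xi\cdot\nabla\xi\;\widetilde Z\,dx .
\]
The bounds on $\widetilde Z$ and $\rho$ finish the proof.
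\end{proof}

\begin{lemma}\label{lem:Hardy}
Let Assumption~\ref{ass:scale} hold. If $|\{\xi\ne0\}|\le a\le\frac12$ and $h=a^{2/d}$, then
\[
\int_{\T^d}\xi^2\Delta u\le C\max\{h,H\}^{2b}\,\En(\xi).
\]
\end{lemma}

\begin{proof}
Let $\tau=\max\{h,H\}^{1-b}\in[r,1]$, and let $\eta_\tau$ be a standard mollifier supported in $B_\tau$. The field $V=\nabla u-\nabla u*\eta_\tau$ is periodic. Assumption~\ref{ass:scale} gives $|V|\le C\tau^\beta$ and $\Delta u*\eta_\tau\le C\tau^{\beta-1}$. Integrating by parts and using \eqref{eq:grad} and Lemma~\ref{lem:FK}, we obtain
\begin{align*}
X:=\int\xi^2\Delta u&=-2\int\xi\,\nabla\xi\cdot V+\int\xi^2(\Delta u*\eta_\tau)\\
&\le C\tau^\beta X^{1/2}\En(\xi)^{1/2}+C\tau^{\beta-1}h\,\En(\xi).
\end{align*}
Since $h\le\tau^{1+\beta}$, it follows that $X\le C\tau^{2\beta}\En(\xi)$, which is the claim.
\end{proof}

The next lemma refines Loeper's comparison of $W_2$ with the $H^{-1}$ norm \cite{Loeper06}.

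\begin{lemma}\label{lem:split}
Let Assumption~\ref{ass:scale} hold, let $\rho_0,\rho_1\in\D$ be smooth, and put $\delta=W_2(\rho_0,\rho_1)$. For every Lipschitz $\xi$ and every $0<s\le r$,
\[
\Big|\int_{\T^d}\xi\,(\rho_1-\rho_0)\Big|\le\Lambda s\|\nabla\xi\|_{L^1}+C\delta\,H^{b/2}s^{-1/2}\,\En(\xi)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $v=-\nabla\varphi_{\rho_0\to\rho_1}$ and $\Phi_t(x)=x+tv(x)$, so that $\int|v|^2\rho_0=\delta^2$. For $t\in[0,1]$, the map $\Phi_t$ is a diffeomorphism of $\T^d$, and $\det D\Phi_t\ge(\det D\Phi_1)^t$ by concavity of $\log\det$. Thus the density of $(\Phi_t)_\#\rho_0$ at $\Phi_t(x)$ is at most $\rho_0(x)^{1-t}\rho_1(\Phi_1(x))^t\le\Lambda$. We write
\begin{equation}\label{eq:geo}
\int\xi\,(\rho_1-\rho_0)=\int_{\T^d}\int_0^1\nabla\xi(\Phi_t)\cdot v\,dt\;\rho_0\,dx .
\end{equation}
The set $\{|v|\le s\}$ contributes at most $\Lambda s\|\nabla\xi\|_{L^1}$. By the Cauchy--Schwarz inequality for the matrix $D^2u(\Phi_t)$, its complement contributes at most $C\En(\xi)^{1/2}Y^{1/2}$, where
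\[
Y=\int_{|v|>s}\int_0^1D^2u(\Phi_t)v\cdot v\,dt\;\rho_0\,dx
=\int_{|v|>s}\big(\nabla u(x+v)-\nabla u(x)\big)\cdot v\;\rho_0\,dx .
\]
For $|v|>s$ and $s\le r$ we have $|v|\max\{|v|,r\}^\beta\le|v|^2r^\beta/s$. Hence $Y\le L\delta^2H^b/s$.
\end{proof}

\subsection{From the Linearized Equation to Stability}

For $\beta\in(0,1)$, set
\begin{equation}\label{eq:thetabeta}
\theta_\beta=\Theta(\beta)\quad\text{if }d\ge3,\qquad \theta_\beta=\frac4{6-b}\quad\text{if }d=2 .
\end{equation}
In both cases $\theta_\beta>4/(d+4)$.

\begin{lemma}\label{lem:lin}
Let $\rho_0,\rho_1\in\D$ be smooth, put $\delta=W_2(\rho_0,\rho_1)$, and let $z$ solve
\begin{equation}\label{eq:lin}
\dv\big(\rho\,(D^2u)^{-1}\nabla z\big)=\rho_1-\rho_0\qquad\text{on }\T^d .
\end{equation}
\begin{enumerate}
\item[(i)] We have $\osc z\le C\|\rho_1-\rho_0\|_{L^\infty}$.
\item[(ii)] If $d\ge3$, then $\osc z\le C\|\rho_1-\rho_0\|_{L^1}^{2/d}$.
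\item[(iii)] Under Assumption~\ref{ass:scale}, $\osc z\le C\kappa H+C_\kappa\delta H^{1-1/\theta_\beta}$ for every $\kappa\in(0,1)$, with $C$ independent of $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be smooth, with $\int f=0$ and $\|f\|_{L^1}\le1$. Let $\Gamma$ be the smooth function such that $\En(\Gamma,\xi)=\int f\xi$ for all $\xi$, normalized so that $\{\Gamma>0\}$ and $\{\Gamma<0\}$ have measure at most $\frac12$. Then $\int fz=\int\Gamma(\rho_0-\rho_1)$, and the supremum of $\int fz$ over all such $f$ is $\frac12\osc z$. Since $f$ may be replaced by $-f$, it suffices to bound $|\int\Gamma_+(\rho_1-\rho_0)|$.

For $j\ge0$, define
\[
a_j=2^{-j-1},\qquad h_j=a_j^{2/d},\qquad \ell_j=2C_0h_j^{1-d/2},\qquad k_j=\sum_{i<j}\ell_i,
\]
and the bands $\Gamma_j=\min\{(\Gamma-k_j)_+,\ell_j\}$. As $k_j\to\infty$, we have $\Gamma_+=\sum_j\Gamma_j$. Moreover,
\begin{equation}\label{eq:energy}
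\En(\Gamma_j)=\En(\Gamma,\Gamma_j)=\int f\,\Gamma_j\le\ell_j .
\end{equation}
We claim that $|\{\Gamma>k_j\}|\le a_j$. This holds for $j=0$. If it holds for $j$, then Lemma~\ref{lem:FK} and \eqref{eq:energy} give $\ell_j^2|\{\Gamma>k_{j+1}\}|\le C_0h_j\ell_j$, which is the claim for $j+1$.

In particular $\|\Gamma_j\|_{L^1}\le Ch_j$. The numbers $I_j=|\int\Gamma_j(\rho_1-\rho_0)|$ therefore satisfy
\begin{equation}\label{eq:easy}
I_j\le C\min\big\{h_j\|\rho_1-\rho_0\|_{L^\infty},\ h_j^{1-d/2}\|\rho_1-\rho_0\|_{L^1}\big\}.
\end{equation}
Summing the first bound proves (i). Splitting the sum at $h_j=\|\rho_1-\rho_0\|_{L^1}^{2/d}$ proves (ii).

We turn to (iii). For $j\ge1$ we have $\Gamma_{j-1}=\ell_{j-1}$ on $\{\Gamma>k_j\}$. Lemma~\ref{lem:Hardy} for $\Gamma_{j-1}$ and \eqref{eq:energy} yield
\[
\int_{\{\Gamma>k_j\}}\Delta u\le\frac{C\max\{h_j,H\}^{2b}}{\ell_j}.
\]
This also holds for $j=0$, because $\int_{\T^d}\Delta u=d$. By \eqref{eq:grad} and \eqref{eq:energy},
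\begin{equation}\label{eq:band}
\|\nabla\Gamma_j\|_{L^1}\le C\En(\Gamma_j)^{1/2}\Big(\int_{\{\Gamma>k_j\}}\Delta u\Big)^{1/2}\le C\max\{h_j,H\}^{b}.
\end{equation}

By \eqref{eq:easy}, the bands with $h_j\le\kappa H$ contribute at most $C\kappa H$. For the other bands, let $n_j=h_j/(\kappa H)>1$, so that $\max\{h_j,H\}\le n_jH$. Fix $q>b$ and apply Lemma~\ref{lem:split} with $s=\kappa H^{1-b}n_j^{-q}\le r$. With \eqref{eq:energy} and \eqref{eq:band}, this gives
\begin{align*}
I_j&\le Cs\,(n_jH)^b+C\delta H^{b/2}s^{-1/2}(\kappa Hn_j)^{\frac12-\frac d4}\\
&\le C\kappa H\,n_j^{\,b-q}+C_\kappa\delta H^{\,b-\frac d4}\,n_j^{\frac q2+\frac12-\frac d4}.
\end{align*}
The $n_j$ form a geometric progression in $(1,1/(\kappa H)]$, so the first terms sum to at most $C\kappa H$.

If $d\ge3$, choose $b<q<\frac12$. The last power of $n_j$ is then negative, and the second terms sum to at most $C_\kappa\delta H^{b-d/4}$. If $d=2$, choose $q=3b/2$; they sum to at most $C_\kappa\delta H^{b/4-1/2}$. In either case the exponent of $H$ equals $1-1/\theta_\beta$.
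\end{proof}

In the nonlinear estimate, only one of the two maps needs to be $\beta$-H\"older.

\begin{proposition}\label{prop:upper}
Let $\rho_0,\rho_1,\sigma\in\D$ and $\Omega=\osc(\varphi_{\rho_1\to\sigma}-\varphi_{\rho_0\to\sigma})$.
\begin{enumerate}
\item[(i)] We have $\Omega\le C\|\rho_1-\rho_0\|_{L^\infty}$.
\item[(ii)] If $d\ge3$, then $\Omega\le C\|\rho_1-\rho_0\|_{L^1}^{2/d}$.
\item[(iii)] If $[\nabla\varphi_{\rho_0\to\sigma}]_{C^\beta}\le L_0$ with $0<\beta<1$, then $\Omega\le CW_2(\rho_0,\rho_1)^{\theta_\beta}$, where $C=C(d,\lambda,\Lambda,\beta,L_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar u=u_{\rho_0\to\sigma}$ and $\delta=W_2(\rho_0,\rho_1)$. Convolve the three densities with the same mollifier, and denote the results by $\hat\rho_0,\hat\rho_1,\hat\sigma$. They lie in $\D$, and the convolution does not increase the $L^1$, $L^\infty$ or $W_2$ distances. Put $\hat\rho_t=(1-t)\hat\rho_0+t\hat\rho_1$ and $u_t=u_{\hat\rho_t\to\hat\sigma}$.

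The cofactor matrix of a Hessian is divergence free. Hence the derivative of $u\mapsto\hat\sigma(\nabla u)\det D^2u$ at $u_t$ is $z\mapsto\dv(\hat\rho_t(D^2u_t)^{-1}\nabla z)$. This is an isomorphism between the zero-mean subspaces of $C^{2,1/2}(\T^d)$ and $C^{0,1/2}(\T^d)$. By the implicit function theorem, $t\mapsto u_t$ is $C^1$, and $z_t=\partial_tu_t$ solves \eqref{eq:lin} with coefficients $\hat\rho_t(D^2u_t)^{-1}$ and right-hand side $\hat\rho_1-\hat\rho_0$. Integrating Lemma~\ref{lem:lin}(i)--(ii) in $t$ and removing the mollification by (F1), we get (i) and (ii).

For (iii), define
\[
H=\frac1d\max_{0\le t\le1}\osc(u_t-\bar u)\le1,\qquad e_0=\osc(u_0-\bar u).
\]
We claim that $H\le2e_0+C\delta^{\theta_\beta}$. We may assume $H>0$. Let $r=H^{1-b}$. For a unit vector $e$, convexity gives
\[
\partial_eu_t(x)\le\frac{u_t(x+re)-u_t(x)}r\le\partial_e\bar u(x)+(L_0+1)r^\beta+\frac{dH}r .
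\]
Therefore $|\nabla u_t-\nabla\bar u|\le(L_0+1+d)r^\beta$. So every $u_t$ satisfies Assumption~\ref{ass:scale} with this $H$ and with $L=L(d,L_0)$. Integrating Lemma~\ref{lem:lin}(iii), we find
\[
dH\le e_0+C\kappa H+C_\kappa\delta H^{1-1/\theta_\beta}.
\]
Fix $\kappa$ with $C\kappa\le1$. Then either $H\le2e_0$ or $H^{1/\theta_\beta}\le2C_\kappa\delta$, which proves the claim. As the mollification is removed, $e_0\to0$ and $\osc(u_1-\bar u)\to\Omega$. This proves (iii).
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

In this section, we prove that every thin section produces an instability, so that stability forces regularity. We then construct potentials with thin sections and combine these facts with Proposition~\ref{prop:upper}.

\subsection{Instability on Thin Sections}

For an ellipsoid $E$ centered at the origin, let $a_E$ be the length of its shortest semiaxis.

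\begin{lemma}\label{lem:thin}
Let $\rho,\sigma\in\D$ and $u=u_{\rho\to\sigma}$. Let $E\subset B_{1/4}$ be an ellipsoid centered at the origin, and put $h=|E|^{2/d}$. Suppose that, for some $x_0\in\R^d$, $\eta,M>0$ and some affine function $P$,
\[
\lambda+\eta\le\rho\le\Lambda-\eta\ \text{ on }x_0+E,\qquad \osc_{x_0+2E}(u-P)\le Mh .
\]
Then there is $\rho'\in\D$ such that
\[
W_2(\rho,\rho')\le Ca_Eh^{d/4},\qquad \osc(\varphi_{\rho'\to\sigma}-\varphi_{\rho\to\sigma})\ge ch,
\]
where $c$ and $C$ depend only on $d,\lambda,\Lambda,\eta,M$.
\end{lemma}

\begin{proof}
Write $E=AB_1$ with $|Ae_1|=a_E$. Fix a nonzero $\chi\in C_c^\infty(B_1)$ such that $\zeta=\partial_1\chi$ satisfies $|\zeta|\le1$, and let
\[
\xi(x)=\zeta\big(A^{-1}(x-x_0)\big)=\dv X(x),\qquad X(x)=\chi\big(A^{-1}(x-x_0)\big)Ae_1 .
\]
Let $\rho'$ be $\rho$ plus the periodization of $\eta\xi$. Then $\rho'\in\D$. The segment from $\rho$ to $\rho'$ solves the continuity equation with flux $-\eta X$. By the Benamou--Brenier formula \cite{BB},
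\[
W_2^2(\rho,\rho')\le\lambda^{-1}\eta^2\|X\|_{L^2}^2\le Ca_E^2h^{d/2}.
\]

Let $u'=u_{\rho'\to\sigma}$ and $\kappa=h^{-1}\osc(u'-u)$. We must bound $\kappa$ from below, so we may assume $\kappa\le1$. Add a constant to $u'$ so that $|u'-u|\le\kappa h$. Set
\[
U(z)=\frac{(u-P)(x_0+Az)}h,\qquad V(p)=\max_{|z|\le2}\big(p\cdot z-U(z)\big),
\]
and define $U',V'$ from $u'$ in the same way. The functions $V,V'$ are convex and $2$-Lipschitz, and $|V-V'|\le\kappa$.

By strict convexity, $\nabla V(p)$ and $\nabla U^*(p)$ are the unique maximizers of $p\cdot z-U(z)$ over $\overline B_2$ and over $\R^d$, respectively. If either lies in $B_1$, they coincide. In that case $p\in\nabla U(B_1)$, so $|p|\le\osc_{B_2}U$. Thus $\zeta(\nabla U^*)=\zeta(\nabla V)$, and this function vanishes for $|p|>M+1$. The same holds for $U'$ and $V'$.

We use (F1) and then substitute $y=\nabla P+hA^{-T}p$. Under this substitution $\nabla u^*(y)=x_0+A\nabla U^*(p)$, and the Jacobian is $h^d/|\det A|=|B_1||E|$. We obtain
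\begin{align*}
c|E|\le\eta\int_{\R^d}\xi^2=\int_{\R^d}\xi\,(\rho'-\rho)
&=\int_{\R^d}\big[\xi(\nabla u'^*)-\xi(\nabla u^*)\big]\sigma\,dy\\
&\le C|E|\int_{B_{M+1}}|\nabla V'-\nabla V|\,dp .
\end{align*}
The last integral tends to zero as $\kappa\to0$, uniformly over all pairs of convex $2$-Lipschitz functions with $|V-V'|\le\kappa$. Indeed, along any sequence of such pairs with $\kappa\to0$, we may subtract constants and extract a subsequence with a common locally uniform limit. The gradients then converge almost everywhere and are bounded. We conclude that $\kappa\ge c$.
\end{proof}

\begin{proposition}\label{prop:converse}
Let $0<\beta<1$.
\begin{enumerate}
\item[(i)] Let $d\ge2$ and $\rho,\sigma\in\D$, with $\rho$ interior. If
\begin{equation}\label{eq:point}
\|\varphi_{\rho'\to\sigma}-\varphi_{\rho\to\sigma}\|_{L^\infty}\le C\,W_2(\rho,\rho')^{\Theta(\beta)}\qquad\text{for all }\rho'\in\D,
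\end{equation}
then $\nabla\varphi_{\rho\to\sigma}\in C^\beta(\T^d)$.
\item[(ii)] Let $d\ge3$. If \eqref{eq:point} holds for all $\rho,\sigma\in\D$ with one constant, then $[\nabla\varphi_{\rho\to\sigma}]_{C^\beta}$ is bounded uniformly over $\rho,\sigma\in\D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u=u_{\rho\to\sigma}$, $x_0\in\R^d$ and $0<h\le1$. Let $P$ be the tangent plane of $u$ at $x_0$. Shrinking the ellipsoid in (F3) by a fixed factor, we find $E\subset B_{1/4}$ with $x_0+2E\subset S_h(x_0)$ and $ch\le|E|^{2/d}\le Ch$.

In case (i), Lemma~\ref{lem:thin} and \eqref{eq:point} give $ch\le C(a_Eh^{d/4})^{\Theta(\beta)}$. By \eqref{eq:Theta}, this means
\begin{equation}\label{eq:width}
a_E\ge ch^{1/(1+\beta)} .
\end{equation}
Hence $0\le u-P\le Cs^{1+\beta}$ on $B_{2s}(x_0)$ for all $s\le c$. Convexity gives $|\nabla u-\nabla u(x_0)|\le Cs^\beta$ on $B_s(x_0)$. Since $x_0$ is arbitrary and $\nabla\varphi_{\rho\to\sigma}$ is bounded, (i) follows.

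In case (ii), $\rho$ may touch the bounds, so we first make room for the perturbation. Regard $\widehat E=x_0+E$ as a subset of $\T^d$. Suppose that $\int_{\widehat E}(\rho-1)\ge0$. This integral equals $\int_{\T^d\setminus\widehat E}(1-\rho)$. Thus there is $t\in[0,1]$ such that
\[
\tilde\rho=1\ \text{ on }\widehat E,\qquad \tilde\rho=\rho+t(1-\rho)_+\ \text{ on }\T^d\setminus\widehat E
\]
has mass one. If the integral is negative, we use $\rho-t(\rho-1)_+$ instead. In both cases $\tilde\rho\in\D$ and $\|\tilde\rho-\rho\|_{L^1}\le C|E|$.

By Proposition~\ref{prop:upper}(ii), $\osc(u_{\tilde\rho\to\sigma}-u)\le Ch$. Lemma~\ref{lem:thin} therefore applies to $\tilde\rho$, with $\eta=\min\{1-\lambda,\Lambda-1\}$ and $M=M(d,\lambda,\Lambda)$. We get \eqref{eq:width} with a constant independent of $\rho,\sigma,x_0,h$, and we conclude as before.
\end{proof}

\subsection{Potentials with Thin Sections}

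Wang \cite{Wang} showed that the H\"older exponent of the gradient degenerates as the bounds on the Monge--Amp\`ere measure separate. The following construction gives periodic examples of this kind.

\begin{example}[Nested Ellipsoids]\label{ex:nested}
For $N>1$ and $0<\tau<1$, let
\[
A=\operatorname{diag}\big(N,N^{-\frac1{d-1}},\dots,N^{-\frac1{d-1}}\big),\qquad R=A/\tau,\qquad E_n=R^{-n}\overline B_1 .
\]
Note that $\det A=1$ and $E_1=\{|Ax|\le\tau\}$. Suppose that $E_1\subset B_{1/2}$ and that $\phi\in C^\infty(\R^d)$ satisfies
\begin{equation}\label{eq:block}
D^2\phi>0,\qquad \phi=\tfrac12|x|^2\ \text{ outside }B_1,\qquad \phi=\tfrac12|Ax|^2+\mathrm{const}\ \text{ on }E_1 .
\end{equation}
Put $\psi=\phi-\frac12|x|^2$ and
\[
v_n(x)=\tfrac12|x|^2+\sum_{k=0}^{n-1}\tau^{2k}\psi(R^kx).
\]
We have $v_{n+1}=v_n$ outside $E_n$. If $v_n=\frac12|A^nx|^2+\mathrm{const}$ on $E_n$, then
\begin{equation}\label{eq:self}
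v_{n+1}=\tau^{2n}\phi(R^nx)+\mathrm{const}\quad\text{on }E_n,
\end{equation}
and this equals $\frac12|A^{n+1}x|^2+\mathrm{const}$ on $E_{n+1}\subset\frac12E_n$. By induction, \eqref{eq:self} holds for all $n$. Consequently $D^2v_n>0$, and $\det D^2v_n$ takes its values in the range of $\det D^2\phi$, a compact subset of $(0,\infty)$.

Let $u_n$ be $\frac12|x|^2$ plus the periodization of $\frac1{16}v_n(4x)-\frac12|x|^2$. Then $\nabla u_n$ induces a diffeomorphism of $\T^d$ that sends the probability density $\rho_n=\det D^2u_n$ to the uniform density. The $u_n$ converge uniformly, and the sequence is eventually constant near each point outside $\Z^d$. Hence $\rho_n\to\rho$ almost everywhere, where $\rho$ obeys the same bounds, and $\lim u_n=u_{\rho\to1}$ up to a constant.

Let $v=\lim v_n$. By \eqref{eq:self}, $\nabla v\big(\pm(\tau/N)^ne_1\big)=\pm(\tau N)^ne_1$. Therefore
\begin{equation}\label{eq:notholder}
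\nabla\varphi_{\rho\to1}\notin C^\beta\qquad\text{whenever}\qquad \tau N>(\tau/N)^\beta .
\end{equation}
We now construct $\phi$ in two regimes.

(a) \emph{Large $N$.} Let $\tau=1/(16N)$ and assume $N^{-2/(d-1)}\le\frac14$. Then $E_1\subset\overline B_{1/16}$. Choose a smooth even function $k$ on $\R$ with $k''>0$, $|k'|\le\frac18$, and $k(t)=\frac12N^2t^2$ for $|t|\le1/(16N^2)$. This is possible because the slope at $t=1/(16N^2)$ is $\frac1{16}$. For $x=(x_1,x')$, set
\[
Q_0=\tfrac12|x|^2,\qquad Q_1=\tfrac18+k(x_1)+\tfrac12N^{-\frac2{d-1}}|x'|^2 .
\]
On $E_1$ we have $Q_1=\frac18+\frac12|Ax|^2$ and $Q_1-Q_0>\frac1{16}$. For $|x|\ge1$ we have $Q_1-Q_0\le\frac18(1+|x|+|x|^2)-\frac12|x|^2\le-\frac18$. Let $\vartheta$ be smooth and convex, with $\vartheta(t)=|t|$ for $|t|\ge\frac1{16}$, and put
\[
\phi=\tfrac12\big(Q_0+Q_1+\vartheta(Q_1-Q_0)\big).
\]
Its Hessian dominates a convex combination of $D^2Q_0$ and $D^2Q_1$, so \eqref{eq:block} holds. For any given $\beta>0$, condition \eqref{eq:notholder} reads $\frac1{16}>(16N^2)^{-\beta}$, which holds for large $N$.

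(b) \emph{$N$ close to $1$.} Let $\tau=\frac14$ and $\phi=\frac12|x|^2+\frac12\chi(x)(|Ax|^2-|x|^2)$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. As $N\downarrow1$, we have $D^2\phi\to I$ uniformly. Thus, for any given $\lambda<1<\Lambda$, we can fix $N>1$ so that $E_1\subset B_{1/2}$, \eqref{eq:block} holds, and $\rho\in\D$. Condition \eqref{eq:notholder} then holds for all $\beta<1$ close enough to $1$.
\end{example}

\subsection{The Main Result}

Let $\theta^*=\theta^*(d,\lambda,\Lambda)$ be the supremum of the exponents $\theta$ for which \eqref{eq:stab} holds on $\D$ with some constant. Let $\beta^*=\beta^*(d,\lambda,\Lambda)$ be the supremum of those $\beta\in(0,1)$ for which
\begin{equation}\label{eq:unifreg}
\sup_{\rho,\sigma\in\D}\,[\nabla\varphi_{\rho\to\sigma}]_{C^\beta(\T^d)}<\infty .
\end{equation}

\begin{theorem}[Optimal Stability Exponent]\label{thm:main}
Let $0<\lambda<1<\Lambda$ and $0<\beta<1$.
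\begin{enumerate}
\item[(a)] Let $d\ge3$. Then \eqref{eq:stab} holds on $\D$ with $\theta=\Theta(\beta)$ if and only if \eqref{eq:unifreg} holds. Moreover,
\[
\frac1{\theta^*}=\frac d4+\frac1{1+\beta^*},\qquad \frac4{d+4}<\theta^*<\frac4{d+2},
\]
and $\theta^*\to4/(d+2)$ as $\Lambda/\lambda\to1$.
\item[(b)] Let $d\ge3$ and $\rho,\sigma\in\D$, with $\rho$ interior. Then \eqref{eq:point} holds with some constant if and only if $\nabla\varphi_{\rho\to\sigma}\in C^\beta(\T^d)$.
\item[(c)] Let $d\ge2$. Then $\theta^*>4/(d+4)$, so \eqref{eq:stab} holds on $\D$ with $\theta=4/(d+4)$. For each $\theta>4/(d+4)$, it fails when $\lambda$ is small enough and $\Lambda$ is large enough, even with $\rho_0$ fixed and $\sigma_0=\sigma_1\equiv1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is the combination of Proposition~\ref{prop:upper}(iii) and Proposition~\ref{prop:converse}(i).

In any dimension $d\ge2$, Proposition~\ref{prop:upper}(iii) and \eqref{eq:sym} show that \eqref{eq:unifreg} implies \eqref{eq:stab} with $\theta=\theta_\beta$. For $d\ge3$ we have $\theta_\beta=\Theta(\beta)$, and the converse is Proposition~\ref{prop:converse}(ii). By (F2) and Example~\ref{ex:nested}(b), $0<\beta^*<1$, and $\beta^*\to1$ as $\Lambda/\lambda\to1$. Since $W_2$ is bounded, \eqref{eq:stab} for one exponent implies it for all smaller positive ones. As $\Theta$ is continuous and strictly increasing, we get $\theta^*=\Theta(\beta^*)$. The values $\Theta(0)=4/(d+4)$ and $\Theta(1)=4/(d+2)$ give the rest of (a).

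For (c), (F2) and \eqref{eq:thetabeta} give $\theta^*\ge\theta_{\beta_0}>4/(d+4)$. Given $\theta>4/(d+4)$, choose $\beta\in(0,1)$ with $\Theta(\beta)\le\theta$. Example~\ref{ex:nested}(a) provides a density $\rho$ with $\nabla\varphi_{\rho\to1}\notin C^\beta$, and $\rho$ is interior for all small $\lambda$ and large $\Lambda$. By Proposition~\ref{prop:converse}(i), \eqref{eq:point} fails for this $\rho$ and $\sigma\equiv1$.
\end{proof}

\begin{remark}
By mollification, \eqref{eq:stab} holds on $\D$ as soon as it holds for the smooth elements of $\D$ with a single constant. Thus $\theta^*$ is also the supremum of the exponents allowed in \cite[Proposition 5.6]{AAHKB} if the constant there is to be independent of the H\"older bound $K$.
\end{remark}

\section{Application to the Attrition Model}\label{sec:MFG}

We now allow the constant to depend on $K$, and then carry both sharp exponents over to the system \eqref{eq:MFG}.

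\subsection{Caffarelli Measures}

Define the increasing function
\[
\omega(\delta)=\delta^{\frac{4+2\gamma}{d+2+2\gamma}}\quad\text{if }d\ge3,\qquad
\omega(\delta)=\delta\sqrt{\log(e+1/\delta)}\quad\text{if }d=2 .
\]
The upper bound below interpolates between (F2) and the Lipschitz $L^2$ estimate of \cite{MBNW,CDK}, whose short proof we recall.

\begin{proposition}\label{prop:holder}
For $\rho_i,\sigma_i\in\D_\gamma$,
\[
\|\varphi_{\rho_1\to\sigma_1}-\varphi_{\rho_0\to\sigma_0}\|_{L^\infty}\le C\,\omega\big(W_2(\rho_0,\rho_1)+W_2(\sigma_0,\sigma_1)\big).
\]
Conversely, there are $\rho,\rho_n\in\D_\gamma$ with $\rho\not\equiv1$ and $0<W_2(\rho_n,\rho)\to0$ such that
\[
\|\varphi_{\rho_n\to1}-\varphi_{\rho\to1}\|_{L^\infty}\ge c\,\omega\big(W_2(\rho_n,\rho)\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\sigma_0=\sigma_1$, that the densities are smooth, and that $0<\delta=W_2(\rho_0,\rho_1)<\frac12$. Let $u_t$ and $z_t$ be as in the proof of Proposition~\ref{prop:upper}, with no further mollification. By (F2), $D^2u_t\le CI$. Testing \eqref{eq:lin} with $z_t$ and using \eqref{eq:geo}, we get
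\[
c\|\nabla z_t\|_{L^2}^2\le\int z_t(\rho_0-\rho_1)\le\Lambda^{1/2}\delta\|\nabla z_t\|_{L^2}.
\]
Thus the zero-mean function $f=u_1-u_0$ satisfies $\|\nabla f\|_{L^2}\le C\delta$ and $\|f\|_{C^{2,\gamma}}\le C$. Splitting $f$ with a smooth Fourier cutoff at frequency $1/r$ gives
\[
\|f\|_{L^\infty}\le C\delta\Big(\sum_{k\in\Z^d,\ 0<|k|\le2/r}|k|^{-2}\Big)^{1/2}+Cr^{2+\gamma}.
\]
The sum is at most $Cr^{2-d}$ for $d\ge3$ and at most $C\log(2/r)$ for $d=2$. The choice $r=\delta^{2/(d+2+2\gamma)}$ proves the upper bound.

For the lower bound, let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Let $\psi_0$ be smooth, periodic, nonconstant, and zero on $B_{1/4}$. For $n\ge2$ and $r=2^{-n}$, let $\psi_n$ be the periodization of
\[
r^{2+\gamma}\chi(x/r)\quad\text{if }d\ge3,\qquad r^{2+\gamma}\sum_{j=2}^n\chi(2^jx)\quad\text{if }d=2 .
\]
These functions are bounded in $C^{2,\gamma}$. Fix a small $\kappa>0$, and put $u=\frac12|x|^2+\kappa\psi_0$ and $u_n=u+\kappa\psi_n$. Then $\rho=\det D^2u$ and $\rho_n=\det D^2u_n$ lie in $\D_\gamma$. Up to constants, $u=u_{\rho\to1}$ and $u_n=u_{\rho_n\to1}$. In particular, $\rho\not\equiv1$ and $\rho_n\ne\rho$.

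The map $\nabla u^*\circ\nabla u_n$ sends $\rho_n$ to $\rho$ and moves $x$ by at most $C|\nabla\psi_n(x)|$. Hence $W_2(\rho_n,\rho)\le C\|\nabla\psi_n\|_{L^2}$. For $d\ge3$ this is at most $Cr^{1+\gamma+d/2}$, while $\osc\psi_n\ge r^{2+\gamma}$. For $d=2$ the gradients of the summands have essentially disjoint supports, so it is at most $Cr^{2+\gamma}\sqrt n$, while $\osc\psi_n\ge(n-1)r^{2+\gamma}$. In both cases $\osc\psi_n\ge c\,\omega(W_2(\rho_n,\rho))$.
\end{proof}

\subsection{Optimal Regularity of $F$ in Time}

Call a curve of probability measures \emph{admissible} if it is $\frac12$-H\"older continuous in $W_2$. A classical solution of \eqref{eq:MFG} has $w\in C^{1,2}([0,T]\times\T^d)$, with $m$ continuous up to $t=0$ and of class $C^{1,2}$ for $t>0$. As in \cite{AAHKB}, we make the following assumption.

\begin{hyp}\label{ass:model}
The rates $d^{HVU}$ and $d^{att}$ are nonnegative, $d^{HVU}$ is Lipschitz, $d^{att}$ is bounded and $C^2$, and the curve $\nu$ is admissible.
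\end{hyp}

By \eqref{eq:g} and the triangle inequality, $g$ is then bounded, and
\begin{equation}\label{eq:gmod}
|g(t)-g(t')|\le C\big(|t-t'|^{1/2}+W_2(\mu(t),\mu(t'))+W_2(m(t),m(t'))\big).
\end{equation}

\begin{theorem}[Optimal Time Regularity]\label{thm:time}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item[(a)] If $m$ and $\mu$ are admissible curves in $\D$, then $t\mapsto F(t,\cdot)\in L^\infty(\T^d)$ is H\"older continuous with exponent $\frac2{d+4}$. If they lie in $\D_\gamma$ and $d\ge3$, it is H\"older continuous with exponent $\frac{2+\gamma}{d+2+2\gamma}$.
\item[(b)] Suppose that $m_0\equiv1$, $d^{HVU}>0$, and $(d^{att})'\ne0$ on $(0,\infty)$. For each $s>\frac2{d+4}$ there are $\lambda,\Lambda$ and an admissible curve $\mu$ in $\D(\lambda,\Lambda)$ such that every classical solution of \eqref{eq:MFG}, on any interval $[0,T]$, satisfies
\begin{equation}\label{eq:rough}
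\limsup_{t\downarrow0}\ t^{-s}\|F(t,\cdot)-F(0,\cdot)\|_{L^\infty}=\infty .
\end{equation}
If $d\ge3$ and $s>\frac{2+\gamma}{d+2+2\gamma}$, such a curve exists in any given class $\D_\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:gmod}, Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:holder}, since both exponents are below $\frac12$.

In (b) we may assume $s<\frac12$. We apply Theorem~\ref{thm:main}(c) or Proposition~\ref{prop:holder}, together with \eqref{eq:sym}. This gives densities $\rho\not\equiv1$ and $\rho_n$ in the relevant class such that, with $\delta_n=W_2(\rho_n,\rho)>0$,
\begin{equation}\label{eq:seq}
\delta_n^{-2s}\|\varphi_{1\to\rho_n}-\varphi_{1\to\rho}\|_{L^\infty}\to\infty .
\end{equation}
The potentials are bounded, so $\delta_n\to0$. Passing to a subsequence, we assume $\delta_{n+1}\le\delta_n/2$. Let $t_n=\delta_n^2$. Define $\mu(0)=\rho$ and $\mu(t_n)=\rho_n$, interpolate the densities linearly on each interval $[t_{n+1},t_n]$, and keep $\mu$ constant after $t_1$. The curve stays in the class, which is convex.

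By convexity of $W_2^2$, we have $W_2^2(\mu(t),\rho)\le t$ for all $t$, and
\[
W_2^2(\mu(t),\mu(t'))\le\frac{|t-t'|}{t_n-t_{n+1}}(\delta_n+\delta_{n+1})^2\le3|t-t'|\qquad\text{on }[t_{n+1},t_n].
\]
If $t'\le t/4$, the first bound gives $W_2(\mu(t),\mu(t'))\le C|t-t'|^{1/2}$. If $t/4<t'<t$, at most one $t_n$ lies between $t'$ and $t$, and the second bound gives the same conclusion. Thus $\mu$ is admissible.

Let $(w,m)$ be a classical solution, and put $B=\|\Delta w\|_{L^\infty}/(2\alpha)$. The mass of $m$ is conserved, and the comparison principle gives $e^{-Bt}\le m(t,x)\le e^{Bt}$. For small $t$ we therefore have
\[
m(t)\in\D,\qquad \|m(t)-1\|_{L^\infty}\le Ct,\qquad W_2^2(m(t),1)\le C\|m(t)-1\|_{L^1}\le Ct .
\]
Proposition~\ref{prop:upper}(i) and \eqref{eq:gmod} now yield, uniformly in $x$,
\[
F(t_n,\cdot)-F(0,\cdot)=g(0)\big(\varphi_{1\to\rho_n}-\varphi_{1\to\rho}\big)+O(t_n^{1/2}).
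\]
Since $W_2(\rho,1)>0$, we have $g(0)\ne0$. Hence \eqref{eq:rough} follows from \eqref{eq:seq} and $s<\frac12$.
\end{proof}

\begin{remark}
For the curves in $\D_\gamma$, classical solutions exist for small $T$ by \cite[Theorem 5.11]{AAHKB}, under the assumption on $G$ made there. That proof uses the H\"older bound on $\mu$ only through \cite[Proposition 5.6]{AAHKB}. With Theorem~\ref{thm:main}(c) in its place, it also covers the curves in $\D$.
\end{remark}

\begin{remark}
The same thresholds govern the value function. Let $s$ be one of the exponents in Theorem~\ref{thm:time}(a). Since $F$ is Lipschitz in $x$, the Hopf--Cole transformation and Schauder estimates give $w\in C^{1+s,\,2+2s}([0,T]\times\T^d)$ whenever $w(T,\cdot)\in C^{2+2s}$. Conversely, for $s<\frac12$, membership in this class makes $F$ $s$-H\"older in time, by the first equation in \eqref{eq:MFG}. The examples in Theorem~\ref{thm:time}(b) therefore exclude every larger $s$, however smooth the terminal cost is.
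\end{remark}

\end{document}
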